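# Price Drift and the Limits of Cost-Sensitive Online Window Size Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far regret guarantees for cost-sensitive window size selection can be extended. Liu and Hsieh (2026) obtain sublinear tracking regret when turnover is the distance between consecutive target portfolios. We instead measure turnover from the portfolio held after prices have moved, and score each period by a smooth utility of net return with positive derivative. Fix a return bound, the number of experts, and a cost rate $c\in(0,1)$. Unless the utility is logarithmic on the return range, the minimax regret over $T$ periods, with $K$ switches and $B$ random bits, is of order $2^{-B}T+\sqrt{(K+1)T}$. In particular, every deterministic aggregation rule has linear worst-case regret. Sliding-window mean-variance experts realize this lower bound for every window set, provided the largest admissible return lies strictly between $2c$ and $1$ and the utility is not logarithmic on gains. Moreover, for arbitrary experts and power utility, we determine the sharp leading constant of the linear regret when the return bound is small and the cost rate is small relative to it.

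***Keywords—*** Online Learning, Sliding Windows, Transaction Costs, Minimax Regret, Logarithmic Utility

## 1 Introduction

A portfolio changes even when its owner does nothing. Assets that rise gain weight, so keeping the same weights requires trading. This matters when portfolios built from different estimation windows are combined online. The more successful windows grow within the aggregate, and the investor must either pay to undo this drift or let prices choose the aggregation weights. It is therefore natural to ask whether any aggregation rule can have no regret once it pays for the trades it actually makes.

Window size selection has a long history in forecasting; see, e.g., Pesaran and Timmermann (2007) and Inoue et al. (2017). Liu and Hsieh (2026) treat mean-variance portfolios with different windows as experts and aggregate them by Fixed Share (Herbster and Warmuth, 1998). For bounded convex losses and sublinear switching budgets, this deterministic rule has sublinear tracking regret, including the turnover of the aggregate. However, turnover there is the distance between consecutive targets, which omits drift.

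The same convention is standard in online learning with movement costs. For example, Das et al. (2013) use it for portfolios, Daniely and Mansour (2019) obtain guarantees on every interval, and Jacobsen et al. (2026) allow time-varying cost rates. In all these models, repeating a decision is free.

A separate line of work, beginning with Cover (1991), compares final wealth. Blum and Kalai (1999) charge actual trades, Singer (1997) allows switching comparators, and Xie et al. (2026) combine moving-average experts in proportion to their wealth. These guarantees concern logarithmic utility. They cover neither profit and loss (PnL), which Liu and Hsieh use in their experiments, nor the average power utility of returns proposed as a performance measure by Goetzmann et al. (2007). The closest negative result we know is that of Even-Dar et al. (2006), which concerns Sharpe-type criteria that are not sums of per-period losses.

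Our main contribution is to show that logarithmic utility is the only exception. For every other continuously differentiable utility with positive derivative, and every cost rate in $(0,1)$, there is a market with bounded returns in which deterministic aggregation has linear regret. For a fixed number of experts, we determine the minimax regret up to constants for every switching budget and every number of random bits. The window experts themselves attain the lower bound when the largest admissible return lies in $(2c,1)$ and the utility is not logarithmic on gains. For arbitrary experts and power utility, we also find the leading constant for small returns and smaller costs. It has four regimes in the risk aversion.

## 2 Problem Formulation

Consider $m\ge3$ assets, the last of which is risk-free with zero return. Let $\mathcal W$ be the simplex of long-only portfolios, with vertices $\mathbf e_i$. The return vectors $\mathbf y(t)$ satisfy $e^{-h}\le 1+y_i(t)\le e^{h}$ for a fixed $h>0$. The cost rate is a constant $c\in(0,1)$. We write $\kappa:=(1+c)/(1-c)$ and set $\operatorname{sign}(0):=1$.

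### 2.1 Pre-Trade Portfolios and Net Returns

A strategy holds $\mathbf w(t)\in\mathcal W$ in period $t$. Its *pre-trade portfolio* and *turnover* are given by $\mathbf w^-(1):=\mathbf w_0$ and

$$
\mathbf w^-(t+1):=\frac{\mathbf w(t)\odot(\mathbf 1+\mathbf y(t))}{1+\mathbf w(t)^\top\mathbf y(t)},\qquad \tau(t):=\|\mathbf w(t)-\mathbf w^-(t)\|_1,
$$

where $\odot$ is the coordinatewise product.

Call a vector $\mathbf d$ of net purchases *affordable* if $\mathbf 1^\top\mathbf d+c\|\mathbf d\|_1\le0$. Affordable vectors form a convex cone. The fraction $\nu(t)$ of wealth left after rebalancing is the largest $\nu$ for which $\nu\mathbf w(t)-\mathbf w^-(t)$ is affordable. It solves $1-\nu=c\|\nu\mathbf w(t)-\mathbf w^-(t)\|_1$, so the triangle inequality gives

$$
\frac{c\,\tau(t)}{1+c}\le1-\nu(t)\le\frac{c\,\tau(t)}{1-c},\qquad \nu(t)\ge\frac1\kappa. \tag{1}
$$

The *net log return* $x(t):=\log\nu(t)+\log(1+\mathbf w(t)^\top\mathbf y(t))$ thus lies in $[-H,H]$, where $H:=h+\log\kappa$.

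Throughout, the utility $u:(0,\infty)\to\mathbb R$ is continuously differentiable with $u'>0$, and $\phi(x):=u(e^x)$. We call $u$ *logarithmic on* an interval of log returns if $\phi'$ is constant there. We consider two cost-sensitive losses:

$$
\tilde\ell(t):=-\phi(x(t))\quad\text{(self-financing)},\qquad
\tilde\ell(t):=-u\big(1+\mathbf w(t)^\top\mathbf y(t)\big)+c\,\tau(t)\quad\text{(additive)}.
$$

The additive loss is that of Liu and Hsieh (2026), with $\mathbf w^-(t)$ in place of $\mathbf w(t-1)$. Unless stated otherwise, we use the self-financing loss.

### 2.2 Sliding-Window Experts and Aggregation Rules

Let $\mathcal N$ be a set of $n\ge2$ window sizes, each at least $2$. Expert $j\in\mathcal N$ is a strategy $\mathbf w_j(t)$. It is a *window expert* if $\mathbf w_j(t)$ solves

$$
\max_{\mathbf w\in\mathcal W}\ \widehat{\boldsymbol\mu}_j(t)^\top\mathbf w-\tfrac12\mathbf w^\top\widehat\Sigma_j(t)\mathbf w-c\|\mathbf w-\mathbf w_j^-(t)\|_1. \tag{2}
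$$

Here $\widehat{\boldsymbol\mu}_j(t)$ and $\widehat\Sigma_j(t)$ are the sample mean and unbiased sample covariance of the preceding $j$ returns, given an initial history. The experts in our lower bounds hold single assets, so it makes no difference there whether (2) uses $\mathbf w_j^-(t)$ or $\mathbf w_j(t-1)$.

An *aggregation rule* observes the past and the current advice, chooses $\mathbf q(t)$ in the simplex $\Delta_n$, and holds $\widehat{\mathbf w}(t):=\sum_jq_j(t)\mathbf w_j(t)$. It pays only for its net trades. Quantities belonging to expert $j$ carry the subscript $j$. Without a subscript, $\tau,\nu,x,\tilde\ell$ refer to the aggregate.

### 2.3 Minimax Tracking Regret

Let $\mathcal J_{T,K}$ contain the sequences in $\mathcal N^T$ with at most $K$ switches, where $0\le K\le T-1$. Define

$$
R(T,K):=\sum_{t=1}^T\tilde\ell(t)-\min_{\mathbf j\in\mathcal J_{T,K}}\sum_{t=1}^T\tilde\ell_{j_t}(t).
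$$

**Problem 2.1** (Minimax Regret under Price Drift). For $B\in\{0,1,\dots,\infty\}$, determine

$$
\mathcal V_B(T,K):=\inf\sup\ \mathbb E\,R(T,K).
$$

The infimum is over rules that know all parameters and use $B$ fair random bits in total. The supremum is over initial portfolios, histories, returns and advice, all chosen without seeing the bits. Define $\mathcal V_B^{\rm win}\le\mathcal V_B$ in the same way, with the advice supplied by window experts.

The case $B=0$ covers all deterministic rules, including Hedge and Fixed Share.

**Definition 2.2** (Hannan Consistency). Given budgets $K(T)$, a deterministic rule, possibly tuned for each horizon, is *Hannan consistent* if $\limsup_{T}R(T,K(T))/T\le0$ for every sequence of returns and advice.

**Remark 2.3** (Tracking on the Simplex). For linear losses with coefficients in $[-1,1]$, projected gradient descent on $\Delta_n$ with step $\eta$ has regret at most $1/\eta+\eta n|I|/2$ on every interval $I$ (Zinkevich, 2003). It moves at most $\eta n$ per step in $\ell_1$. With $\eta=\sqrt{(K+1)/T}$ and $n$ fixed, its tracking regret and total movement are therefore both $O(\sqrt{(K+1)T})$.

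## 3 Theoretical Results

All our lower bounds use the same kind of market. Assets $1$ and $2$ have log returns $g(t)+s(t)$ and $g(t)-s(t)$, and the other assets have zero return. One expert holds $\mathbf e_1$ and the rest hold $\mathbf e_2$.

A portfolio of these two assets is described by its *tilt* $z:=w_1-w_2\in[-1,1]$, so that $\tau(t)=|z(t)-z^-(t)|$. In a period $(g,s)$, its log return before fees is $g+G(z,s)$ and its tilt drifts to $Z(z,s)$, where

$$
G(z,s):=\log(\cosh s+z\sinh s),\qquad Z(z,s):=\partial_sG(z,s)=\frac{z+\tanh s}{1+z\tanh s}.
$$

Differentiation gives

$$
0<\partial_zZ\le e^{2|s|},\qquad|\partial_zG|\le|s|e^{2|s|}. \tag{3}
$$

The *shortfall* of a strategy over a block of periods is its total loss minus the average of the total losses from holding $\mathbf e_1$ and holding $\mathbf e_2$. The regret is at least the shortfall over the whole horizon, less a constant for the experts' initial fees.

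### 3.1 Linear Regret for Profit and Loss

We begin with the loss used in the experiments of Liu and Hsieh (2026).

**Theorem 3.1** (The Cost of Drift for PnL). *Use the additive loss with $u(X)=X-1$, and let $2c\le\sinh h$. Then*

$$
\mathcal V_0(T,K)\ge c(T-1)\tanh h-c.
$$

*Conversely, for every rule and a minimizing $\mathbf j\in\mathcal J_{T,K}$,*

$$
R(T,K)\le\sum_{t=1}^T\Big[\sum_jq_j(t)\tilde\ell_j(t)-\tilde\ell_{j_t}(t)\Big]+c\sum_{t=2}^T\|\mathbf q(t)-\mathbf q(t-1)\|_1+c(T-1)\sinh h. \tag{4}
$$

*Proof.* Let $z^-(1)=0$, $g(t)=0$ and $s(t)=-s_*\operatorname{sign}z(t)$, where $s_*\le h$ and $\sinh s_*\ge2c$. The formula for $Z$ gives $|z^-(t+1)|\ge\tanh s_*-|z(t)|$. Hence $\tau(t+1)\ge\tanh s_*-|z(t)|-|z(t+1)|$. Summing yields

$$
\sum_{t=1}^T\big(|z(t)|\sinh s_*+c\,\tau(t)\big)\ge c(T-1)\tanh s_*. \tag{5}
$$

The left side is the shortfall, and each expert pays an initial fee of $c$. Taking $s_*=h$ proves the lower bound.

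For (4), fix $t\ge2$. Let $X_j:=1+\mathbf w_j(t-1)^\top\mathbf y(t-1)\in[e^{-h},e^h]$, with mean $\bar X$ under $\mathbf q(t-1)$. Then $\widehat{\mathbf w}^-(t)=\sum_jq_j^-\mathbf w_j^-(t)$, where $q_j^-:=q_j(t-1)X_j/\bar X$. Therefore

$$
\tau(t)\le\sum_jq_j(t)\tau_j(t)+\|\mathbf q(t)-\mathbf q(t-1)\|_1+\|\mathbf q(t-1)-\mathbf q^-\|_1.
$$

The variance of the $X_j$ is at most $(e^h-\bar X)(\bar X-e^{-h})\le\bar X^2\sinh^2h$, so the last term is at most $\sinh h$. For $t=1$, only the first term is needed. Since PnL is linear, (4) follows. ∎

**Remark 3.2** (Optimality of Fixed Share). The first two terms of (4) are those in Theorem 3.1 of Liu and Hsieh (2026). Their tuned Fixed Share makes the sum of these terms at most $o(T)$ when $K=o(T)$. Under the assumptions above, its worst-case regret is thus linear, and no deterministic rule improves the rate by more than a factor $\cosh h$.

### 3.2 Round Trips

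For general utilities, diversification may compensate for fees, and we need a different construction. We first bound the benefit of trading when the spread between the two assets barely moves. Let $0<L_0\le\phi'\le L_1$ on $[-H,H]$. Put $c_0:=L_0c/(1+c)$ for the self-financing loss and $c_0:=c$ for the additive loss.

**Lemma 3.3** (Trading within a Block). *Consider a block with $S:=\sum_t|s(t)|$. Let a strategy on assets $1$ and $2$ enter it with pre-trade tilt $z$ and have total turnover $\tau$ in it. Compare it with the passive strategy that enters with tilt $z$ and never trades. Their tilts, including those at exit, differ by at most $e^{2S}\tau$. The loss of the first exceeds that of the second by at least $(c_0-L_1Se^{4S})\tau$.*

*Proof.* A trade increases the gap between the tilts by at most $\tau(t)$. By (3), drift multiplies the gap by at most $e^{2|s(t)|}$. This proves the first claim. By (3) again, the log returns before fees differ by at most $|s(t)|e^{4S}\tau$ in period $t$. Finally, by (1), the fee adds at least $c_0\tau(t)$ to the loss in that period. ∎

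For $\sigma\in\{-1,1\}$, a *round trip of sign $\sigma$* consists of $N$ periods $(g_1,\sigma A/N)$ followed by $N$ periods $(g_2,-\sigma A/N)$. The log value of a passive mixture is convex in the spread. Relative to a linear interpolation of the two assets, the mixture gains as the spread opens and returns the gain as it closes. We arrange for the gain to arrive when $\phi'$ is low and the loss when $\phi'$ is high.

**Lemma 3.4** (A Penalty for Mixing). *Let $g_1,g_2\in(-h,h)$ satisfy $\phi'(g_1)<\phi'(g_2)$. For every sufficiently small $A>0$, there are $N\geq1$ and $a,b>0$ with the following property. Every strategy on assets $1$ and $2$ that enters a round trip of sign $\sigma$ with pre-trade tilt $z$ has shortfall at least*

$$
a\sigma z+b(1-|z|).
$$

*Equality holds for the passive strategies with $z=\pm1$.*

*Proof.* By symmetry, take $\sigma=1$. For small $A$, the returns are admissible, and Lemma 3.3 with $S=2A$ lets us assume that the strategy is passive. Its total utility is then

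$$
U_N(z)=\sum_{i=1}^N\big[\phi(g_1+D_i(z))+\phi(g_2-D_i(z))\big],\qquad D_i(z):=G\Big(z,\frac{iA}N\Big)-G\Big(z,\frac{(i-1)A}N\Big).
$$

Its shortfall is $F_N(z):=\frac12(U_N(1)+U_N(-1))-U_N(z)$.

We have $|D_i|\le A/N$, $D_i'>0$ by (3), and $\sum_iD_i'=\partial_zG(\cdot,A)$. Put $\delta:=\phi'(g_2)-\phi'(g_1)$. By continuity of $\phi'$,

$$
F_N'=\sum_i\big[\phi'(g_2-D_i)-\phi'(g_1+D_i)\big]D_i'\ \longrightarrow\ \delta\,\partial_zG(\cdot,A)
$$

uniformly as $N\to\infty$. Both $F_N$ and $G(\cdot,A)$ take opposite values at $\pm1$. Hence $F_N\to\delta G(\cdot,A)$ in $C^1[-1,1]$, and $a:=F_N(1)\to\delta A>0$.

The function $f(z):=\delta(G(z,A)-Az)$ is concave, vanishes at $\pm1$, and has $f(0)=\delta\log\cosh A>0$. Thus $f(z)\ge f(0)(1-|z|)$. The difference $F_N(z)-az-f(z)$ vanishes at $\pm1$, and its derivative tends to zero uniformly. For large $N$, its absolute value is therefore at most $\frac12f(0)(1-|z|)$. Take $b:=f(0)/2$. ∎

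The next lemma shows that window experts can play the roles of $\mathbf e_1$ and $\mathbf e_2$.

**Lemma 3.5** (Realization by Window Experts). *Let $r:=e^h-1$ satisfy $2c<r<1$, and let $\mathbf w_0=\mathbf e_2$. There are $\varepsilon>0$ and an initial history with the following property. If $y_1(t),y_2(t)\in[0,r]$, $|y_1(t)-y_2(t)|\le\varepsilon$, and all other returns vanish for $t\ge1$, then the shortest window always holds $\mathbf e_1$ and every other window always holds $\mathbf e_2$.*

*Proof.* See Appendix A. ∎

### 3.3 Minimax Regret Bounds

Lemma 3.4 shows that averaging the experts is worse than drawing one of them at random. This brings back the obstruction to deterministic binary prediction found by Cover (1965).

**Theorem 3.6** (Minimax Regret for Non-Logarithmic Utility). *Use either loss, and suppose that $u$ is not logarithmic on $[-h,h]$. There is a constant $C=C(u,c,h,\mathcal N)$ such that, for all $T\ge C$ and all $K$ and $B$,*

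$$
C^{-1}\Big(2^{-B}T+\sqrt{(K+1)T}\Big)\le\mathcal V_B(T,K)\le C\Big(2^{-B}T+\sqrt{(K+1)T}\Big).
$$

*If $u$ is not logarithmic on $[0,h]$ and $2c<e^h-1<1$, the same bounds hold for $\mathcal V_B^{\rm win}(T,K)$.*

*Proof.* *Step 1: The market.* Choose $g_1,g_2,A,N$ as in Lemma 3.4, and let $\mathbf w_0=\mathbf e_2$. For window experts, take $g_1,g_2\in(0,h)$ and $A$ small enough for Lemma 3.5 to apply. Play $M:=\lfloor T/(2N)\rfloor$ round trips with signs $\sigma_k$, followed by zero returns.

Let $z_k$ be the pre-trade tilt of the aggregate on entering trip $k$. Against a comparator with tilt $\zeta_k\in\{-1,1\}$ in trip $k$, the regret is at least

$$
\sum_{k=1}^M\big[a\sigma_k(z_k-\zeta_k)+b(1-|z_k|)\big]-C_0, \tag{6}
$$

where $C_0$ does not depend on $T,K,B$.

*Step 2: The square-root term.* Draw the signs independently and uniformly, so that $\mathbb E\,\sigma_kz_k=0$. Split the trips into $P:=\min\{K+1,M\}$ consecutive groups, each of size at least $M/(2P)$. On each group, let $\zeta_k$ oppose the sum of the signs. Khintchine's inequality, $\mathbb E|\sigma_1+\dots+\sigma_l|\ge\sqrt{l/2}$, bounds the expectation of (6) below by $\frac a2\sqrt{PM}-C_0$. For $T\ge2N$, we have $\sqrt{PM}\ge\sqrt{(K+1)T}/(4N)$.

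*Step 3: The linear term.* Let $B<\infty$ and $z^*:=1-2^{-B}$. Averaging (6) over the two constant comparators shows that it remains a lower bound on $R(T,K)$ with $\zeta_k\equiv z^*$. Choose $\sigma_k:=\operatorname{sign}(\mathbb Ez_k-z^*)$ recursively, where the expectation is over the bits. This choice depends only on the rule.

There are $2^B$ equally likely bit strings, so $\mathbb E\operatorname{sign}z_k\in1-2^{1-B}\mathbb Z$. Hence

$$
2^{-B}\le|\mathbb E\operatorname{sign}z_k-z^*|\le|\mathbb Ez_k-z^*|+\mathbb E(1-|z_k|).
$$

The expected regret is therefore at least $\min\{a,b\}2^{-B}M-C_0$. Together with Step 2, this proves the lower bound for large $T$.

*Step 4: The upper bound.* We round the lazy sampling scheme of Blum and Burch (2000). It suffices to treat finite $B$. Let $\mathbf p(t)$ be the weights of Remark 2.3 for the expert losses, rescaled to $[-1,1]$.

Every point of $\Delta_n$ lies within $\ell_1$-distance $\epsilon:=n2^{-B}$ of the grid $\Delta_n\cap2^{-B}\mathbb Z^n$. Maintain a grid point $\tilde{\mathbf p}(t)$. Set it to a nearest grid point initially and whenever its distance from $\mathbf p(t)$ exceeds $2\epsilon$. Between two resets, $\mathbf p$ is displaced by some $d>\epsilon$, while $\tilde{\mathbf p}$ moves at most $d+2\epsilon\le3d$. The total movement of $\tilde{\mathbf p}$ is thus $O(\sqrt{(K+1)T})$.

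Assign the $2^B$ bit strings to experts in the proportions $\tilde{\mathbf p}(t)$, reassigning as few as possible in each period. Follow the expert assigned to the string drawn. This expert changes with probability $\frac12\|\tilde{\mathbf p}(t)-\tilde{\mathbf p}(t-1)\|_1$. If it does not change, the rule has exactly that expert's pre-trade portfolio and loss. If it does, the extra loss is bounded by a constant. Replacing $\mathbf p$ by $\tilde{\mathbf p}$ adds $O(\epsilon T)$ to the expected loss, which completes the proof. ∎

**Remark 3.7** (Randomness and Curvature). Under the assumptions of Theorem 3.6, $\frac12\log_2(T/(K+1))\pm O(1)$ bits are necessary and sufficient for the optimal order of regret. Curvature of $u$ does not improve this order. By contrast, for $c=0$, exponential weights has bounded static regret for every exp-concave loss.

### 3.4 Logarithmic Utility and Hannan Consistency

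For deterministic upper bounds, we treat the experts as funds, using the netting idea of Blum and Kalai (1999). A *plan* has nonzero holdings $\mathbf v(t)\in\mathbb R_+^n$. Before period $t$, it moves to nonzero holdings $\mathbf v'(t)\in\mathbb R_+^n$ with $\mathbf v'(t)-\mathbf v(t)$ affordable. Then $v_j(t+1):=v_j'(t)e^{x_j(t)}$. Its log return is $\log(\mathbf 1^\top\mathbf v(t+1)/\mathbf 1^\top\mathbf v(t))$.

**Lemma 3.8** (Implementing a Plan). *In every period, the rule $q_j(t)\propto v_j'(t)\nu_j(t)$ has a net log return at least that of the plan.*

*Proof.* See Appendix A. ∎

**Corollary 3.9** (Characterization of Logarithmic Utility). *Fix $c\in(0,1)$, $n\ge2$ and budgets $K(T)=o(T)$. Under the self-financing loss, a deterministic Hannan consistent rule exists for every $h>0$ if and only if $u$ is a positive affine function of $\log$.*

*Proof.* See Appendix A. The "if" direction is essentially due to Singer (1997). ∎

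### 3.5 Sharp Rates for Power Utility

Let $u(X)=(X^{1-\gamma}-1)/(1-\gamma)$, with risk aversion $\gamma\ge0$ and $\gamma\ne1$. Define

$$
\rho_\gamma:=\begin{cases}
ch&\text{if }\gamma=0,\\
c^2/(2\gamma)&\text{if }0<\gamma\le\frac12,\\
2(1-\gamma)c^2&\text{if }\frac12<\gamma<1,\\
\frac12(\gamma-1)c^2h^2&\text{if }\gamma>1.
\end{cases}
$$

**Theorem 3.10** (Optimal Deterministic Regret Rate). *For every such $\gamma$ and every $\epsilon>0$, there is $\epsilon_0>0$ such that the following holds for the self-financing loss whenever $h\le\epsilon_0$ and $c\le\epsilon_0h$. For all $m\ge3$, $n\ge2$ and $K(T)=o(T)$,*

$$
(1-\epsilon)\rho_\gamma\le\liminf_{T\to\infty}\frac{\mathcal V_0(T,K(T))}T\le\limsup_{T\to\infty}\frac{\mathcal V_0(T,K(T))}T\le(1+\epsilon)\rho_\gamma.
$$

*Proof.* See Appendix A. ∎

**Remark 3.11** (Optimal Rules). The rate does not depend on $n$. For $\gamma\le\frac12$, it is attained by undoing the drift in every period. For $\gamma>1$, it is attained by a no-trade band. For $\frac12<\gamma<1$, it is attained by placing a fraction $2(1-\gamma)$ of wealth in the first plan and the rest in the second.

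## 4 Numerical Illustration

Take $c=0.001$, as in Liu and Hsieh (2026), and $h=0.02$. Theorem 3.6 then applies to their window sets and their PnL loss. For arbitrary experts, Theorem 3.1 places the optimal deterministic PnL regret at about $2\times10^{-5}$ per day, or $0.5\%$ over 252 trading days.

Table 1 evaluates the leading-order formula of Theorem 3.10. These are worst-case rates rather than simulation results. They are economically visible for PnL and very small for strongly risk-averse criteria.

**Table 1.** Leading-order regret per period for $c=0.001$ and $h=0.02$.

| $\gamma$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ (log) | $3$ |
|---|---|---|---|---|---|---|
| Rate | $2\times10^{-5}$ | $2\times10^{-6}$ | $10^{-6}$ | $5\times10^{-7}$ | $0$ | $4\times10^{-10}$ |

## 5 Concluding Remarks

The no-regret guarantee of Liu and Hsieh (2026) does not extend to drift-adjusted turnover, whichever deterministic rule is used. Within our model, no regret can be restored either by scoring logarithmic net returns or by randomizing.

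Our sharp constants concern arbitrary experts, while for window experts we determine the order in $T$, $K$ and $B$. The sharp constant for a given window set, and the dependence of the randomized regret on $n$, remain open.

## Appendix A Technical Proofs

### Proof of Lemma 3.5

Let $j_*:=\min\mathcal N$. Choose $0<\varepsilon<\min\{r-2c,\ 2c(1-r)/(j_*+1)\}$ and put $y_*:=2c+\varepsilon$. In the initial history, asset $1$ returns $y_*$ on the last $j_*$ days. All other historical returns are zero.

At $t=1$, window $j_*$ sees zero covariance. Its objective is $y_*w_1-2c(1-w_2)\le\varepsilon w_1$, which is uniquely maximized at $\mathbf e_1$.

It remains to show that no other trade occurs. Suppose that window $j$ holds $\mathbf e_i$ before trading. For $k\ne i$, put $d:=y_k-y_i$, and let bars denote window means. The derivative of the mean-variance part of (2) in the direction $\mathbf e_k-\mathbf e_i$ is

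$$
\Gamma_{ik}=\bar d-\widehat{\operatorname{Cov}}(d,y_i).
$$

The penalty equals $2c\sum_{k\ne i}w_k$. By concavity, $\mathbf e_i$ is therefore the unique maximizer if $\Gamma_{ik}<2c$ for all $k\ne i$.

Suppose that $d\le d_*$ on the window. Since $y_i\in[0,r]$, each $y_i(t)-\bar y_i$ is at most $r(j-1)/j$. Summing over the window,

$$
\Gamma_{ik}=\bar d+\frac1{j-1}\sum_t\big(d_*-d(t)\big)\big(y_i(t)-\bar y_i\big)\le(1-r)\bar d+rd_*\le d_*.
$$

If $i=1$, or if $i=2$ and $k\ge3$, we may take $d_*=\varepsilon<2c$.

The remaining case is $i=2$, $k=1$ and $j>j_*$. Take $d_*=y_*$. At least $j-j_*$ days of the window have $d\le\varepsilon$, so $\bar d\le y_*-2c/(j_*+1)$. Hence

$$
\Gamma_{21}\le2c+\varepsilon-\frac{2c(1-r)}{j_*+1}<2c.\qquad∎
$$

### Proof of Lemma 3.8

We show inductively that $\widehat{\mathbf w}^-(t)=\sum_jv_j(t)\mathbf w_j^-(t)/\sum_jv_j(t)$. This holds at $t=1$. Dropping $t$, write

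$$
\sum_jv_j'\nu_j\mathbf w_j-\sum_jv_j\mathbf w_j^-=\sum_j(v_j'-v_j)\mathbf w_j^-+\sum_jv_j'(\nu_j\mathbf w_j-\mathbf w_j^-).
$$

The first vector on the right has the same coordinate sum as $\mathbf v'-\mathbf v$ and no larger $\ell_1$-norm, so it is affordable. The second is a nonnegative combination of affordable vectors. Thus the left side is affordable, and $\nu\ge\sum_jv_j'\nu_j/\sum_jv_j$. Multiplying by

$$
1+\widehat{\mathbf w}^\top\mathbf y=\frac{\sum_jv_j'e^{x_j}}{\sum_jv_j'\nu_j}
$$

proves the claim about returns. Finally, $\widehat{\mathbf w}\odot(\mathbf 1+\mathbf y)$ is proportional to $\sum_jv_j(t+1)\mathbf w_j^-(t+1)$, which completes the induction. ∎

### Proof of Corollary 3.9

For the "if" direction, we may take $u=\log$. Let $\alpha:=K/(T+K)$. Start from $\mathbf v(1)=\mathbf v'(1)=\mathbf 1/n$, and in later periods set

$$
\mathbf v':=(1-\alpha)\mathbf v+\frac{\alpha\,\mathbf 1^\top\mathbf v}{\kappa n}\mathbf 1.
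$$

This trade is affordable by the definition of $\kappa$. For every $\mathbf j\in\mathcal J_{T,K}$, following the money along $\mathbf j$ shows that the final wealth is at least

$$
\frac1n(1-\alpha)^T\Big(\frac\alpha{\kappa n}\Big)^K\exp\sum_tx_{j_t}(t),
$$

with $0^0:=1$. By Lemma 3.8, $R(T,K)\le\log n+K\log(2e\kappa nT/K)$, where the second term is zero if $K=0$. This is $o(T)$.

Otherwise, $\phi'$ is nonconstant on some $[-h,h]$. Choose horizons $T_1<T_2<\cdots$ that are multiples of $2N$ and satisfy $T_{i-1}/T_i\to0$. Between $T_{i-1}$ and $T_i$, choose the signs as in Step 3 of Theorem 3.6, with $B=0$, against the rule tuned for $T_i$. Along the resulting single sequence, the regret at $T_i$ is at least $\min\{a,b\}T_i/(2N)-O(T_{i-1})$. The rule is therefore not Hannan consistent. ∎

### Proof of Theorem 3.10

Fix $\xi\in(0,\frac14)$. In Steps 1–5, $o(\cdot)$ and $O(\cdot)$ refer to the limit $h\to0$, $c/h\to0$. They are uniform in everything except $\gamma$ and $\xi$.

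Every fee below is $O(c)$, so all log returns have absolute value at most $(1+o(1))h$. Since $\phi'(x)=e^{(1-\gamma)x}$, on this range

$$
|\phi'-1|\le(1+o(1))|1-\gamma|h,\qquad\phi''=1-\gamma+o(1),\qquad u''(e^x)=-(1+o(1))\gamma. \tag{7}
$$

*Step 1: Lower bound for $\gamma<1$.* Use the market that gave (5). The aggregate multiplies its wealth by $\nu(\cosh s_*-|z|\sinh s_*)$ in each period. By (1), this is below $\cosh s_*$ by at least $(1-o(1))(|z|\sinh s_*+c\tau)$. The average utility of the two assets is $u(\cosh s_*)-(1+o(1))\gamma s_*^2/2$. By (5), the long-run shortfall per period is thus at least

$$
(1-o(1))cs_*-(1+o(1))\frac\gamma2s_*^2\qquad\text{for }2c\le s_*\le h.
$$

Take $s_*=h$, $s_*=c/\gamma$ and $s_*=2c$ in the first three cases, respectively.

*Step 2: Lower bound for $\gamma>1$.* Put

$$
\beta:=\gamma-1,\qquad s_0:=ch,\qquad s_1:=2(1-\xi)\beta hs_0,\qquad g_0:=h-2s_0.
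$$

Use two-period blocks $(g_0,\sigma(s_0+s_1))$, $(-g_0,-\sigma s_0)$, where $\sigma$ is the sign of the entering pre-trade tilt $z$. These returns are admissible for small $h$. By symmetry, assume $z\ge0$.

By Taylor's formula, the passive shortfall in one period $(g,s)$ at tilt $z$ is

$$
e^{-\beta g}\Big[-zs-\frac\gamma2(1-z^2)s^2+O(|s|^3)\Big].
$$

In the second period, the passive tilt is $z+(1-z^2)s_0+O(hs_0)$. The passive shortfall over the block is therefore

$$
z\big[2s_0\sinh(\beta g_0)-s_1e^{-\beta g_0}\big]-\beta(1-z^2)s_0^2+O(hs_0^2).
$$

The bracket equals $(2\xi+o(1))\beta hs_0$. This exceeds $\beta s_0^2$, because $h/s_0=1/c\to\infty$.

Define the potential $(1-\xi)c|z^-|$. The passive exit tilt is $Z(z,s_1)=z+(1-z^2)s_1+O(s_1^2)$. Hence the shortfall plus the increase in potential is at least

$$
\beta s_0^2\big[z+(2(1-\xi)^2-1)(1-z^2)-o(1)\big]\ge(1-4\xi-o(1))\beta s_0^2.
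$$

Now allow trading, and apply Lemma 3.3 with $S\le3s_0=o(c)$. Turnover $\tau$ raises the shortfall by at least $(1-o(1))c\tau$. It lowers the exit potential by at most $(1-\xi+o(1))c\tau$. The last bound therefore holds for every strategy. The potential is bounded, so the long-run shortfall per period is at least $(1-4\xi-o(1))\rho_\gamma$.

*Step 3: Full rebalancing.* For the upper bounds, first fix a target $\mathbf p\in\Delta_n$ and a length $L$. Write $\mathbb E_{\mathbf p}$ for the average over experts. Let $\bar x_t$ and $\omega_t\le H$ be the mean and standard deviation of $x_j(t)$ under $\mathbf p$, with $\omega_0:=0$. For a plan that starts from $\mathbf v(1)=\mathbf v'(1)=\mathbf p$ and has log returns $\hat x_t$, put

$$
\mathcal D:=\sum_{t=1}^L\big[\mathbb E_{\mathbf p}\phi(x_j(t))-\phi(\hat x_t)\big].
$$

In each regime, we construct a plan with

$$
\mathcal D\le(1+O(\xi)+o(1))\rho_\gamma L, \tag{8}
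$$

where the constant in $O(\xi)$ is absolute.

Plan I restores the proportions $\mathbf p$ in every period. The standard deviation of $e^{x_j(t)}$ is $(1+o(1))\omega_t$. By (1), the fee therefore lowers the log return in period $t$ by at most $(1+o(1))c\omega_{t-1}$. Before fees, wealth is multiplied by $\mathbb E_{\mathbf p}e^{x_j(t)}$. The bound on $u''$ in (7) gives

$$
\mathcal D^{\rm I}\le\sum_t\Big[(1+o(1))c\omega_t-(1-o(1))\frac\gamma2\omega_t^2\Big]. \tag{9}
$$

Maximizing over $\omega_t\in[0,H]$ proves (8) for $\gamma\le\frac12$. We also record that

$$
|\hat x^{\rm I}_t-\bar x_t|\le O(c)\omega_{t-1}+\omega_t^2. \tag{10}
$$

*Step 4: A no-trade band.* Plan II uses a band, as in Davis and Norman (1990). We analyze it through the invariant of a geometric mean market maker; see Evans et al. (2021).

Let $\Lambda:=e^{2(1+2\xi)c}$, and put $\theta_j:=v_j/p_j$ on the support of $\mathbf p$. If $\max_j\theta_j\le\Lambda\min_j\theta_j$, do not trade. Otherwise, clip each $\theta_j$ to an interval $[\theta_*,\Lambda\theta_*]$, obtaining $\theta_j'$. This buys $Q_+:=\mathbb E_{\mathbf p}(\theta_*-\theta_j)_+$ and sells $Q_-:=\mathbb E_{\mathbf p}(\theta_j-\Lambda\theta_*)_+$. By continuity, we can choose $\theta_*>0$ with $Q_-=\kappa Q_+$, which makes the trade affordable.

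Let $f_t$ be the fall in log wealth caused by the trade. Wealth after the trade is at least $\theta_*$, so $f_t\le(\kappa-1)Q_+/\theta_*\le\kappa-1$. The trade raises $\mathcal I:=\mathbb E_{\mathbf p}\log\theta_j$ by at least

$$
\mathbb E_{\mathbf p}\frac{\theta_j'-\theta_j}{\theta_j'}=\Big(1-\frac\kappa\Lambda\Big)\frac{Q_+}{\theta_*}\ge\xi f_t,
$$

because $1-\kappa/\Lambda\sim4\xi c$ and $\kappa-1\sim2c$. The period's returns then add $\bar x_t$ to $\mathcal I$. By Jensen's inequality, log wealth is at least $\mathcal I$, with equality at the start. Writing $d_t:=\hat x_t^{\rm II}-\bar x_t$, we obtain

$$
\sum_td_t\ge\xi\sum_tf_t. \tag{11}
$$

Next, $d_t+f_t=\log\mathbb E_{\mathbf p}[\pi_je^{x_j(t)-\bar x_t}]$, where $\pi_j:=\theta_j'/\mathbb E_{\mathbf p}\theta_j'$. The $\pi_j$ have mean $1$ and standard deviation at most $(\Lambda-1)/2\le(1+3\xi)c$. Thus $\chi_t:=\mathbb E_{\mathbf p}[\pi_j(x_j(t)-\bar x_t)]$ satisfies $|\chi_t|\le(1+3\xi)c\omega_t$. Jensen's inequality and Taylor's formula give $\chi_t\le d_t+f_t\le\chi_t+\frac12\Lambda e^{2H}\omega_t^2$. Hence

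$$
|d_t|\le f_t+(1+3\xi)c\omega_t+\omega_t^2. \tag{12}
$$

By (7), the $t$-th term of $\mathcal D^{\rm II}$ is at most

$$
\tfrac12(1-\gamma+o(1))\omega_t^2-d_t+(1+o(1))|1-\gamma|h|d_t|.
$$

Using (11) and (12), we get

$$
\mathcal D^{\rm II}\le\sum_t\Big[\frac{1-\gamma+o(1)}2\omega_t^2+(1+4\xi)|1-\gamma|ch\,\omega_t-\frac\xi2f_t\Big]. \tag{13}
$$

For $\gamma>1$, maximizing over $\omega_t$ proves (8).

*Step 5: Combining the plans.* Let $\frac12<\gamma<1$ and $\lambda:=2(1-\gamma)\in(0,1)$. Hold scaled copies of Plans I and II, and restore their values to the proportions $(\lambda,1-\lambda)$ before each period's trades. The total trade is affordable, by the decomposition in the proof of Lemma 3.8. The additional fee in period $t+1$ is $O(c)|\hat x_t^{\rm I}-\hat x_t^{\rm II}|$. By concavity of $u$, (10) and (12),

$$
\mathcal D\le\lambda\mathcal D^{\rm I}+(1-\lambda)\mathcal D^{\rm II}+O(c)\sum_t(f_t+c\omega_t+\omega_t^2).
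$$

The negative fee term in (13) absorbs $O(c)f_t$. Substituting (9) and (13) yields

$$
\mathcal D\le\sum_t\Big[(\lambda+o(1))c\omega_t-\frac{\lambda+\gamma-1-o(1)}2\omega_t^2\Big]\le(1+o(1))\,2(1-\gamma)c^2L.
$$

This proves (8) in the remaining regime.

*Step 6: Learning the target.* Now fix $c,h,n$, and divide the horizon into epochs of length $L$. Choose the target $\mathbf p$ for each epoch by Remark 2.3, applied to the experts' average losses over epochs. At the start of an epoch, rebalance to $\mathbf p$, which lowers log wealth by at most $\log\kappa$. Then run the appropriate plan, implemented by Lemma 3.8.

Postponing the comparator's switches to epoch boundaries changes its loss by $O(KL)$. With constants independent of $T,K,L$, we conclude from (8) that

$$
R(T,K)\le(1+O(\xi)+o(1))\rho_\gamma T+O\Big(\frac TL+\sqrt{(K+1)TL}+(K+1)L\Big).
$$

Divide by $T$, and let first $T$ and then $L$ tend to infinity. Choosing $\xi$ small in terms of $\epsilon$, and then $\epsilon_0$ small in terms of $\gamma$, $\epsilon$ and $\xi$, completes the proof. ∎
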